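# Fast and Minimax Rates for Active Exploration in Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In active Inverse Reinforcement Learning (IRL), an agent infers the rewards that explain an expert by moving through an unknown environment and asking for advice. Lindner, Krause, and Ramponi (2022) introduced a PAC criterion for this task. Their algorithm AceIRL has the sample complexity bound $\tilde O(H^5R^2SA/\epsilon^2)$ for $S$ states, $A$ actions, horizon $H$, and rewards in $[0,R]$.

We meet the same criterion, for any stochastic expert, with $O\big(H^2R\,(SH+A\log(S/\delta))/\epsilon\big)$ samples. This is optimal up to a constant factor when transitions may depend on time. It is also optimal for the stationary transitions of the original paper when $A\ge H$ and $S\ge(8\log_2H)^3$. For stationary transitions and long horizons, a second algorithm needs only $\tilde O(H^2R\,S^2A\min\{S,A\}/\epsilon)$ samples, which is optimal in $H$ and $\epsilon$ up to logarithms.

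## 1 Introduction

Inverse Reinforcement Learning (Ng and Russell, 2000) derives a reward function from the behavior of an expert. Consider a robot at a junction in an unfamiliar building, accompanied by a guide. The robot can ask what to do at its current position, but to get advice about a distant corridor it has to go there. How long must it explore before it can infer a useful reward?

Lindner et al. (2022) formalized this question as *active IRL*. Their main theorem bounds the sample complexity of AceIRL by $\tilde O(H^5R^2SA/\epsilon^2)$, together with a gap-dependent term. They left lower bounds as an open problem.

AceIRL shrinks confidence intervals around the reward, which leads to a $1/\epsilon^2$ rate. We instead control the probability of events that the expert almost never produces. This costs only $1/\epsilon$ and gives the following results.

- We characterize the criterion of Lindner et al. as a property of the estimated expert policy (Section 4).
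- We propose SweepIRL, which needs $O(H^2R(SH+A\log(S/\delta))/\epsilon)$ samples. Ignoring logarithms, this improves the AceIRL bound by a factor $(HR/\epsilon)\cdot H\min\{A,SH\}$. SweepIRL also has a problem-dependent guarantee (Section 5).
- For stationary transitions we propose BlockIRL, which lowers the dependence on the horizon to $H^2$, although the expert and the rewards may change at every step (Section 6).
- We prove lower bounds. They match SweepIRL up to a constant for time-dependent transitions and in the stationary regime stated above. For each fixed $S\ge8$, they match BlockIRL up to logarithms (Section 7).

All proofs are in Appendix A.

## 2 Related Work

Metelli et al. (2021) began the study of estimating feasible reward sets, assuming a generative model. Lindner et al. (2022) removed that assumption. Zhao et al. (2024) observed that the criterion of Lindner et al. is insensitive to the estimated transitions, and Lemma 3 sharpens this observation. They also obtain $\tilde O(H^4S^2A/\epsilon^2)$ episodes, for small $\epsilon$, in a stronger metric.

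Metelli et al. (2023) and Lazzati et al. (2024) prove tight $1/\epsilon^2$ rates for recovery in the maximum norm and for reward compatibility. These goals differ from ours, so their lower bounds do not apply here. Recent work also gives fast rates for entropy-regularized IRL with linear rewards (Schlaginhaufen and Kamgarpour, 2026) and studies learners that select the dynamics (Villin et al., 2026).

The closest technical results concern *imitation learning*. Rajaraman et al. (2020) show that the minimax error after $N$ episodes is $\Theta(SH^2/N)$ for deterministic experts, even with active queries. Applied once for each first action, their upper bound and Lemma 3 would give $\tilde O(H^3RSA/\epsilon)$ samples. We improve on this baseline in two ways: the dependence on $A$ becomes additive, and for stationary transitions a factor $H$ disappears. The $SH$ term of our time-dependent lower bound is essentially theirs.

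Rajaraman et al. (2021) show that error $H^{3/2}/N$ is unavoidable for suboptimal experts even with known stationary transitions. They also show that expert optimality helps in certain known MDPs with three or four states. Foster et al. (2024) obtain horizon-free imitation when policies share parameters across steps, whereas our expert has $SH$ free entries. The model-based, horizon-free bounds of Li et al. (2025) have a variance term of order $1/\epsilon^2$.

Our stopping rule is in the spirit of missing-mass estimation (Good, 1953; Bubeck et al., 2013). Sharing samples between distributions is the theme of collaborative PAC learning (Blum et al., 2017). BlockIRL uses pessimism over a likelihood confidence set, as in Uehara and Sun (2022).

## 3 Preliminaries

**Environment.** An MDP without reward is a tuple $\mathcal M=(\mathcal S,\mathcal A,P,H,s_0)$, with $H\ge2$ steps $h=0,\dots,H-1$ and transitions $P_h(\cdot\mid s,a)$. It is *stationary* if $P_h$ does not depend on $h$, which is the setting of Lindner et al. Rewards $r_h(s,a)\in[0,R]$ and policies $\pi_h(\cdot\mid s)$ may always depend on $h$. We write $Pf(s,a)=\sum_{s'}P(s'\mid s,a)f(s')$.

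**Values and gaps.** For a reward $r$, let $V^\pi_h,Q^\pi_h$ be the value functions of $\pi$, and $V_h^*,Q_h^*$ the optimal ones, with $V^*_H=0$. The *gap* is $\Delta_h(s,a)=V_h^*(s)-Q_h^*(s,a)$. A policy is optimal if it plays only actions of zero gap, at every state and step. The optimal policies form the set $\Pi^*_{\mathcal M\cup r}$.

**Regret.** The regret of $\pi$ after the first action $a$ is
$$
\mathrm{Reg}_a(\pi;r)=Q_0^*(s_0,a)-Q_0^\pi(s_0,a)=\mathbb E^\pi\Big[\sum_{h=1}^{H-1}\Delta_h(s_h,a_h)\,\Big|\,a_0=a\Big].
$$
The second equality follows by telescoping. Regret is always evaluated in the true environment.

**Accuracy.** Throughout, $0<\epsilon\le HR$, $0<\delta<1$, and $p=\epsilon/(HR)$. The notation $\tilde O$ hides factors polylogarithmic in $S,A,H,1/p,1/\delta$.

## 4 The Active IRL Problem

### 4.1 Problem Definition

The learner knows neither $P$ nor the expert policy $\pi^E$. It runs episodes of $H$ steps from $s_0$. At step $h$ it sees $s_h$, receives a recommendation drawn from $\pi^E_h(\cdot\mid s_h)$, plays an action, and sees $s_{h+1}$. As in Lindner et al., each step is one sample, so $N$ episodes cost $n=HN$ samples. The output is an estimated problem $(\widehat{\mathcal M},\hat\pi)$.

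**Definition 1 (Feasible sets).** The exact feasible set is $\mathcal R=\{r:\pi^E\in\Pi^*_{\mathcal M\cup r}\}$. The recovered feasible set is $\widehat{\mathcal R}=\{\hat r:\hat\pi\in\Pi^*_{\widehat{\mathcal M}\cup\hat r}\}$.

**Definition 2 (Lindner et al., 2022, Definition 2).** Let
$$
\mathrm{err}(r,\hat r)=\sup_{\pi\in\Pi^*_{\widehat{\mathcal M}\cup\hat r}}\ \max_a\ \mathrm{Reg}_a(\pi;r).
$$
An algorithm is *$(\epsilon,\delta,n)$-correct* if it uses at most $n$ samples and, with probability at least $1-\delta$,
$$
\sup_{r\in\mathcal R}\inf_{\hat r\in\widehat{\mathcal R}}\mathrm{err}(r,\hat r)\le\epsilon
\qquad\text{and}\qquad
\sup_{\hat r\in\widehat{\mathcal R}}\inf_{r\in\mathcal R}\mathrm{err}(r,\hat r)\le\epsilon. \tag{1}
$$

### 4.2 From Feasible Rewards to Policies

Call a policy $\pi$ *good* if $\mathrm{Reg}_a(\pi;r)\le\epsilon$ for all $a\in\mathcal A$ and all $r\in\mathcal R$.

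**Lemma 3 (Characterization).** If (1) holds, then $\hat\pi$ is good. Conversely, if $\hat\pi$ is deterministic and good, then (1) holds for every $\widehat{\mathcal M}$. In that case $\widehat{\mathcal R}$ has nonempty interior, and Lebesgue-almost every $\hat r\in\widehat{\mathcal R}$ satisfies $\sup_{r\in\mathcal R}\mathrm{err}(r,\hat r)\le\epsilon$.

By the last statement, our guarantees do not depend on a favorable choice inside the infima. Any recovered reward without ties leads to a policy that is near-optimal for every feasible reward.

Both of our algorithms return a deterministic $\hat\pi$ and the empirical transition model. They store only the first recommendation received at each pair $(s,h)$, which we call its *label*. We may therefore draw all labels independently in advance. The labels form a deterministic policy $\pi^\circ$ that is optimal for every $r\in\mathcal R$. All our upper bounds hold conditionally on $\pi^\circ$.

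## 5 Exploration by Counting Discoveries

An episode is a *discovery* if it visits a pair $(s,h)$ with $1\le h<H$ that had no label when the episode began. SweepIRL repeats each first action until discoveries become rare.

> **Algorithm 1 (SweepIRL).** Set $L=\ln(2S/\delta)$. The policy $\hat\pi$ plays the label where one is stored, and a fixed action elsewhere.
>
> 1. Go through the list of actions twice. For each action $a$, run the following *phase*.
>    - Repeatedly run an episode that plays $a$ and then follows $\hat\pi$. Store the new labels after each episode.
>    - Stop once $t\ge4(D+L)/p$, where $t$ counts the episodes and $D$ the discoveries of this phase.
> 2. Return $\hat\pi$.

The algorithm takes constant time per sample. Like AceIRL, it fixes its policy before each episode.

For the problem-dependent bound, consider sets $\mathcal U\subseteq\mathcal S\times\{1,\dots,H-1\}$ with the following property. After any first action, every deterministic policy supported on the expert's actions stays in $\mathcal U$ during steps $1,\dots,H-1$ with probability at least $1-p/16$. Let $d_\epsilon\le SH$ be the smallest size of such a set.

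**Theorem 4 (Sample complexity of SweepIRL).** For any transitions and any expert, SweepIRL is $(\epsilon,\delta,n)$-correct with
$$
n\le\frac{4H^2R}{\epsilon}\Big(SH+3A\ln\frac{2S}{\delta}\Big).
$$
Moreover, with probability at least $1-\delta$ it stops within $\frac{8H^2R}{\epsilon}\big(d_\epsilon+4A\ln\frac{2S}\delta\big)$ samples.

The dependence on $A$ is additive because all phases share one table of labels. A single sweep with a union bound would give $\ln A$. The second sweep replaces this by $\ln S$, which Section 7 shows to be the correct logarithm.

The second bound requires no gap. The problem-dependent term for AceIRL divides by $\min_{s,a,h}\Delta_h(s,a)^2$, which as stated is zero because optimal actions have zero gap.

## 6 Exploration with Stationary Transitions

SweepIRL pays for each of the $SH$ labels as if a wrong guess could cost $HR$. With stationary transitions, few labels can be both this costly and unrelated to each other. Inside a block of $k$ steps, the rewards change values by at most $kR$. Any much larger loss is therefore explained by $P$ and by the $S$ values at the end of the block. BlockIRL uses this fact at all dyadic scales.

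In this section $P$ is stationary, and we rescale so that $R=1$.

### 6.1 Models and Test Events

Fix a number of episodes $N$, and let $\lambda=\lceil\log_2(NH)\rceil$ and $J=\lceil\log_2H\rceil$.

**Models.** Let $\mathcal P$ be the set of stationary kernels whose rows have the form $c/\|c\|_1$, with $c\in\{0,\dots,SNH\}^{\mathcal S}\setminus\{0\}$.

**Blocks.** For each level $l=0,\dots,J$, split $\{1,\dots,H-1\}$ into consecutive blocks of length $2^l$. The last block may be shorter.

**Events.** The family $\mathcal F$ contains two kinds of sets of trajectories.

1. For $1\le h<H$ and $Z\subseteq\mathcal S\times\mathcal A$, it contains the event $\{(s_h,a_h)\in Z\}$.
2. Take a level-$l$ block $B=\{i,\dots,j-1\}$, a model $\bar P\in\mathcal P$, and $v\in\{0,\dots,H\}^{\mathcal S}$. For $h\in B$ define
$$
W_j=v,\qquad W_h(s)=\max_a\bar PW_{h+1}(s,a),\qquad G_h(s,a)=W_h(s)-\bar PW_{h+1}(s,a). \tag{2}
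$$
The family contains the event $\{\sum_{h\in B}G_h(s_h,a_h)>12\lambda2^l\}$.

There are fewer than $4H$ blocks, so $|\mathcal F|\le H2^{SA}+4H|\mathcal P|(H+1)^S$. Hence
$$
\beta:=\ln\frac{6|\mathcal P||\mathcal F|}{\delta}=O\Big(S^2A\log(SNH)+\log\frac1\delta\Big).
$$
Note that $\beta\ge2$, and that $\beta$ grows only logarithmically with $H$.

### 6.2 Keeping Rare Events Rare

Given a set $\mathcal A_0\subseteq\mathcal A$, let $\mathbb P^\pi_{\bar P}$ be the law of an episode under the kernel $\bar P$ that draws $a_0$ uniformly from $\mathcal A_0$ and then follows $\pi$.

> **Algorithm 2 (BlockIRL).** Let $N$ be the least positive integer with $N\ge6\cdot10^4\min\{S,A\}\,\beta\lambda^3/p$.
>
> 1. Start $n_0=\lceil8S\ln(4SA/\delta)/p\rceil$ episodes with each action. For each state $s$, let $b_s$ be an action that produced $s_1=s$ most often. Set $\mathcal A_0=\{b_s:s\in\mathcal S\}$.
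> 2. Run $N$ episodes that draw $a_0$ uniformly from $\mathcal A_0$ and then play the labels. Let $\mathcal L(\bar P)$ be the log-likelihood of their $NH$ transitions, and $N_F$ the number of these episodes that lie in $F$.
> 3. Set $\widehat{\mathcal P}=\{\bar P\in\mathcal P:\mathcal L(\bar P)\ge\max_{\mathcal P}\mathcal L-2\beta\}$ and $\widehat{\mathcal F}=\{F\in\mathcal F:N_F\le2\beta\}$.
> 4. Return a deterministic policy $\hat\pi$ that minimizes $\max_{\bar P\in\widehat{\mathcal P},\,F\in\widehat{\mathcal F}}\mathbb P^{\pi}_{\bar P}(F)$.

Unlike SweepIRL and AceIRL, Step 2 uses a recommendation in the step at which it is received. The active setting of Rajaraman et al. (2020) permits the same. Step 4 is a finite search, and we do not claim that it is computationally efficient.

### 6.3 Sample Complexity of BlockIRL

The first lemma says that events that are rare under the expert remain rare under $\hat\pi$.

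**Lemma 5 (Rare events).** With probability at least $1-\delta/2$, every $F\in\mathcal F$ with $\mathbb P^{\pi^\circ}_P(F)\le1/N$ satisfies $\mathbb P_P^{\hat\pi}(F)\le33\beta/N$.

The second lemma turns this property into a regret bound for all feasible rewards at once.

**Lemma 6 (Error propagation).** Let $\rho\ge1/N$. Suppose that a policy $\pi$ has $\mathbb P_P^\pi(F)\le\rho$ for every $F\in\mathcal F$ with $\mathbb P_P^{\pi^\circ}(F)\le1/N$. Then for every $r\in\mathcal R$,
$$
\frac1{|\mathcal A_0|}\sum_{a\in\mathcal A_0}\mathrm{Reg}_a(\pi;r)\le200\lambda^3H\rho.
$$

**Theorem 7 (Sample complexity of BlockIRL).** For stationary transitions and any expert, BlockIRL is $(\epsilon,\delta,n)$-correct with
$$
n=\tilde O\Big(\frac{H^2R\,S^2A\min\{S,A\}}{\epsilon}\Big).
$$

At a fixed relative accuracy $p$, the number of episodes thus depends on $H$ only through logarithms.

## 7 Lower Bounds

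The next result allows the learner to adapt arbitrarily within episodes.

**Theorem 8 (Lower bound).** There is a universal constant $c>0$ such that the following holds for $S\ge8$, $A\ge2$, $H\ge4$, $\epsilon\le HR/100$, and $\delta\le1/16$. An algorithm that is $(\epsilon,\delta,n)$-correct on all problems with a deterministic expert has
$$
n\ge\frac{cH^2R}{\epsilon}\Big(SH+A\ln\frac S\delta\Big).
$$
If correctness is required only for stationary transitions, then
$$
n\ge\frac{cH^2R}{\epsilon}\Big(S\min\big\{H,\,A,\,2^{S^{1/3}/8}\big\}+A\ln\frac S\delta\Big).
$$

Theorems 4 and 8 together give the minimax rate.

**Corollary 9 (Minimax sample complexity).** In the range of Theorem 8, the minimax sample complexity under Definition 2 with time-dependent transitions is
$$
\Theta\Big(\frac{H^2R}{\epsilon}\Big(SH+A\ln\frac S\delta\Big)\Big).
$$
The same holds for stationary transitions if $A\ge H$ and $S\ge(8\log_2H)^3$.

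## 8 Conclusion

Under the criterion of Lindner et al., active IRL has a $1/\epsilon$ rate, and its cost is additive in the number of actions. Stationary transitions reduce the optimal dependence on the horizon from $H^3$ to $H^2$ when $S$ and $A$ are fixed.

Two limits remain. First, for stationary transitions with $A<H$, our upper and lower bounds differ by a factor $\min\{H/A,\,S\min\{S,A\}\}$, up to logarithms. We do not close this gap. Second, Definition 2 judges a reward by the policy it induces in the explored environment. Our results do not give recovery of rewards in norm, or transfer to new dynamics.

## Appendix A: Proofs

### A.1 Tail Bounds

We use two standard facts. The second is a discrete form of Khasminskii's lemma.

**Lemma A.1.** Let $X_1,X_2,\dots\in\{0,1\}$ be adapted, let $x_i$ be the conditional mean of $X_i$ given the past, and let $L>0$. Each of the following holds for all $t$ simultaneously with probability at least $1-e^{-L}$:
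$$
\text{(a)}\quad\sum_{i\le t}x_i<2\sum_{i\le t}X_i+2L,\qquad\qquad\text{(b)}\quad\sum_{i\le t}X_i<2\sum_{i\le t}x_i+L.
$$

*Proof.* A Bernoulli variable $X$ with mean $x$ has $\mathbb Ee^{-X}\le e^{-x/2}$ and $\mathbb Ee^X\le e^{2x}$. So $\exp\sum_{i\le t}(x_i/2-X_i)$ and $\exp\sum_{i\le t}(X_i-2x_i)$ are nonnegative supermartingales that start at 1. By Ville's inequality, each reaches $e^L$ with probability at most $e^{-L}$. ∎

**Lemma A.2.** Let $Z_1,\dots,Z_k\ge0$ be adapted to $(\mathcal H_t)$. Suppose that $\mathbb E[\sum_{h\ge t}Z_h\mid\mathcal H_t]\le z$ for all $t$, where $z>0$. Then $\Pr[\sum_hZ_h>2zm]\le2^{-m}$ for every integer $m\ge0$.

*Proof.* The case $m=0$ is trivial. On the event $\sum_hZ_h>2zm$, let $T$ be the first index at which the partial sum exceeds $2zm$. The total can exceed $2z(m+1)$ only if $\sum_{h\ge T}Z_h>2z$. By Markov's inequality, this has probability at most $1/2$ given $\mathcal H_T$. Induction on $m$ completes the proof. ∎

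### A.2 Characterization of the Criterion

*Proof of Lemma 3.* The policy $\hat\pi$ is optimal for every $\hat r\in\widehat{\mathcal R}$. Hence $\mathrm{err}(r,\hat r)\ge\max_a\mathrm{Reg}_a(\hat\pi;r)$, and the first condition of (1) implies that $\hat\pi$ is good.

Now let $\hat\pi$ be deterministic and good. For $a\ne\hat\pi_h(s)$, consider the advantage $Q_h^{\hat\pi}(s,a)-V_h^{\hat\pi}(s)$ in $\widehat{\mathcal M}\cup\hat r$. It is a linear function of $\hat r$, and $\widehat{\mathcal R}$ is the set of rewards for which all these functions are nonpositive.

At the reward $\hat r_h(s,a)=\frac R3\big(1+\mathbf 1\{a=\hat\pi_h(s)\}\big)$, all these functions equal $-R/3$. So this reward is an interior point of $\widehat{\mathcal R}$, and each function vanishes only on a hyperplane.

For $\hat r\in\widehat{\mathcal R}$ outside these finitely many hyperplanes, $\hat\pi$ is the only optimal policy. Therefore $\mathrm{err}(r,\hat r)\le\epsilon$ for all $r\in\mathcal R$. This proves the last statement and the first condition of (1). The second condition holds because $0\in\mathcal R$. ∎

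### A.3 Sample Complexity of SweepIRL

*Proof of Theorem 4.* Condition on $\pi^\circ$. Given the current table of labels, let $f(s)$ be the probability that $\pi^\circ$, started in $s$ at step 1, visits an unlabeled pair during steps $1,\dots,H-1$. Put
$$
e_a=\sum_sP_0(s\mid s_0,a)f(s).
$$
The table only grows, so $f$ and $e_a$ never increase.

The policies $\hat\pi$ and $\pi^\circ$ agree until an unlabeled pair is reached. Thus $e_a$ is the probability that the next episode starting with $a$ is a discovery. Since $\pi^\circ$ is optimal and returns lie in $[0,HR]$, we also have $\mathrm{Reg}_a(\hat\pi;r)\le HR\,e_a$ for every $r\in\mathcal R$. By Lemma 3, it suffices to show that $e_a\le p$ for all $a$ at termination.

**Number of episodes.** A phase with $D$ discoveries has at most $4(D+L)/p+1$ episodes. Let $D_{\rm tot}$ be the number of discoveries in all $2A$ phases. Using $L>1/2$ and $p\le1$, the total number of episodes satisfies
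$$
N\le\frac4p(D_{\rm tot}+2AL)+2A\le\frac4p(D_{\rm tot}+3AL). \tag{3}
$$
Every discovery adds a label, so $D_{\rm tot}\le SH$. Multiplying by $H$ gives the first bound on $n$.

**One phase.** Say that a phase for the action $a$ *fails* if $e_a>p/2$ at its end. In that case, monotonicity shows that the discovery probabilities of its $t$ episodes sum to more than $pt/2\ge2D+2L$. By Lemma A.1(a), a phase fails with probability at most $e^{-L}$, conditionally on the history at its start.

**First sweep.** For each state $s$, fix an action that attains $q_s=\max_aP_0(s\mid s_0,a)$. With probability at least $1-Se^{-L}$, none of the phases for these actions fails. Then $q_sf(s)\le p/2$ for every $s$, and hence
$$
\Phi:=\sum_sq_sf(s)\le Sp/2.
$$

**Second sweep.** Call a phase for $a$ *critical* if $e_a>p$ at its start. This is determined by the history before the phase. So, with probability at least $1-Se^{-L}$, none of the first $S$ critical phases of the second sweep fails.

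A critical phase that does not fail lowers $e_a$ by more than $p/2$. Since $f$ does not increase at any state and $q_s\ge P_0(s\mid s_0,a)$, it also lowers $\Phi$ by more than $p/2$. As $0\le\Phi\le Sp/2$, there are then fewer than $S$ critical phases, and none of them fails. Consequently $e_a\le p$ for all $a$ at termination. The total failure probability is at most $2Se^{-L}=\delta$.

**Problem-dependent bound.** Let $\mathcal U$ attain $d_\epsilon$. At most $d_\epsilon$ discoveries have their first unlabeled pair in $\mathcal U$.

An episode follows $\pi^\circ$ from step 1 until its first unlabeled pair. It therefore has a first unlabeled pair outside $\mathcal U$ with conditional probability at most $p/16$. By Lemma A.1(b), $D_{\rm tot}\le d_\epsilon+pN/8+L$ with probability at least $1-\delta$. Substituting into (3) gives $N\le\frac4p(d_\epsilon+4AL)+N/2$, which is the second bound. ∎

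### A.4 Sample Complexity of BlockIRL

Let $P^\dagger\in\mathcal P$ be the kernel whose rows are proportional to $\lceil SNH\cdot P(\cdot\mid s,a)\rceil$. These integer vectors sum to at most $SNH+S$, so entrywise
$$
P\le\Big(1+\frac1{NH}\Big)P^\dagger. \tag{4}
$$
In particular, corresponding rows are within total variation distance $1/(NH)$.

*Proof of Lemma 5.* Condition on $\pi^\circ$ and on Step 1. The episodes of Step 2 are then independent with law $\mathbb P_P^{\pi^\circ}$. For fixed $\bar P$ and $F$, a change of measure gives
$$
\mathbb E\,e^{\mathcal L(\bar P)-\mathcal L(P)}\le1,\qquad
\mathbb E\,e^{\mathcal L(\bar P)-\mathcal L(P)-N_F}\le\big(\mathbb E_{\bar P}^{\pi^\circ}e^{-\mathbf 1_F}\big)^N\le e^{-N\mathbb P_{\bar P}^{\pi^\circ}(F)/2}.
$$
If $\mathbb P_P^{\pi^\circ}(F)\le1/N$, then also $\mathbb Ee^{N_F}\le e^2$.

Apply Markov's inequality and take a union bound over at most $3|\mathcal P||\mathcal F|$ statements. With probability at least $1-\delta/2$, the following hold for all $\bar P\in\mathcal P$ and $F\in\mathcal F$:

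- (i) $\mathcal L(\bar P)\le\mathcal L(P)+\beta$.
- (ii) $\frac N2\mathbb P_{\bar P}^{\pi^\circ}(F)\le\mathcal L(P)-\mathcal L(\bar P)+N_F+\beta$.
- (iii) If $\mathbb P_P^{\pi^\circ}(F)\le1/N$, then $N_F\le\beta+2\le2\beta$, so $F\in\widehat{\mathcal F}$.

By (4), $\mathcal L(P^\dagger)\ge\mathcal L(P)-1$. Together with (i), this shows that $P^\dagger\in\widehat{\mathcal P}$. It also shows that every $\bar P\in\widehat{\mathcal P}$ has $\mathcal L(P)-\mathcal L(\bar P)\le2\beta+1\le3\beta$.

By (ii), the objective of Step 4 is therefore at most $12\beta/N$ at $\pi^\circ$. Since $\pi^\circ$ is deterministic, the same bound holds at the minimizer $\hat\pi$. For every $F\in\widehat{\mathcal F}$, (4) now gives
$$
\mathbb P_P^{\hat\pi}(F)\le e\cdot\mathbb P_{P^\dagger}^{\hat\pi}(F)\le33\beta/N.
$$
Statement (iii) completes the proof. ∎

For the next two proofs, fix $r\in\mathcal R$. Write $X_B=\sum_{h\in B}\Delta_h(s_h,a_h)$ and $\kappa=36\lambda^2$. Let $\mathcal H_t$ be generated by $(s_0,a_0,\dots,s_t,a_t)$.

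**Lemma A.3 (One block).** Under the assumptions of Lemma 6, every level-$l$ block $B$ satisfies $\mathbb P_P^\pi[X_B>\kappa2^l]\le2\rho$.

*Proof.* Let $k=2^l$ and $B=\{i,\dots,j-1\}$. Define $W$ and $G$ by (2), with $\bar P=P^\dagger$ and $v=\lfloor V_j^*\rfloor$. Let $F\in\mathcal F$ be the associated event.

**Comparing $G$ with $\Delta$.** Put $U_h=V_h^*-W_h$. For $h\in B$,
$$
Q_h^*-P^\dagger W_{h+1}=PU_{h+1}+\xi_h,\qquad\text{where }\ \xi_h=r_h+(P-P^\dagger)W_{h+1}.
$$
Since $0\le W_{h+1}\le H$, (4) gives $\xi_h\in[-1,2]$. Taking maxima over actions yields
$$
\min U_{h+1}-1\le U_h\le\max U_{h+1}+2.
$$
As $0\le U_j\le1$, it follows that $-k\le U_h\le3k$ for $i\le h\le j$. Moreover,
$$
\Delta_h(s,a)-G_h(s,a)=U_h(s)-PU_{h+1}(s,a)-\xi_h(s,a).
$$
Let $\tau\in\{i,\dots,j\}$ be a stopping time and let $t\in B$. When we sum the last identity over $t\le h<\tau$, the $U$ terms telescope in expectation. So under any policy,
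$$
\Big|\,\mathbb E\Big[\sum_{t\le h<\tau}(\Delta_h-G_h)(s_h,a_h)\,\Big|\,\mathcal H_t\Big]\Big|\le4k+2k=6k. \tag{5}
$$

**The event is rare under the expert.** Along $\pi^\circ$, all gaps in $B$ vanish. By (5) with $\tau=j$, the nonnegative terms $G_h(s_h,a_h)$ satisfy Lemma A.2 with $z=6k$. Hence $\mathbb P_P^{\pi^\circ}(F)\le2^{-\lambda}\le1/N$. The assumption on $\pi$ now gives $\mathbb P_P^\pi(F)\le\rho$.

**Outside the event, large losses are unlikely.** Run $\pi$. Let $\tau$ be the first $h\in B$ with $\sum_{u=i}^hG_u(s_u,a_u)>12\lambda k$, and let $\tau=j$ if there is none. The terms $G_h$ with $h<\tau$ sum to at most $12\lambda k$.

By (5), the variables $Z_h=\Delta_h(s_h,a_h)\mathbf 1\{h<\tau\}$ satisfy Lemma A.2 with $z=18\lambda k$. Thus $\sum_{h\in B}Z_h>\kappa k$ has probability at most $2^{-\lambda}\le\rho$. Outside $F$ we have $\sum_{h\in B}Z_h=X_B$, and the claim follows. ∎

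*Proof of Lemma 6.* All expectations are under $\mathbb P_P^\pi$. We must bound $\mathbb EX$, where $X=\sum_{h=1}^{H-1}\Delta_h(s_h,a_h)$. Define the truncated sums
$$
T_l=\sum_{B\text{ of level }l}\min\{X_B,\kappa2^l\}.
$$

**Bottom level.** The event $\{a_h\ne\pi_h^\circ(s_h)\}$ belongs to $\mathcal F$ and has probability zero under $\pi^\circ$. It therefore has probability at most $\rho$ under $\pi$. The gap at step $h$ vanishes outside this event, so $\mathbb ET_0\le\kappa H\rho$.

**Moving up one level.** For $x,y,z\ge0$,
$$
\min\{x+y,2z\}\le\min\{x,z\}+\min\{y,z\}+z\mathbf 1\{x>z\}+z\mathbf 1\{y>z\}.
$$
Each block of level $l+1$ is the union of at most two blocks of level $l$, and level $l$ has at most $2^{J-l}$ blocks. Lemma A.3 and $2^J<2H$ give
$$
\mathbb ET_{l+1}\le\mathbb ET_l+2^{J-l}\cdot\kappa2^l\cdot2\rho\le\mathbb ET_l+4\kappa H\rho.
$$

**Top level.** Level $J$ has a single block, so $T_J=\min\{X,\kappa2^J\}$. Given $\mathcal H_t$, the expected sum of the gaps from step $t$ on equals $V_t^*(s_t)-Q_t^\pi(s_t,a_t)\le H$. Since $\kappa2^J\ge2\lambda H$, Lemma A.2 gives $\Pr[X>\kappa2^J]\le2^{-\lambda}$. As $X\le H^2$, we obtain
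$$
\mathbb EX\le\mathbb ET_J+H^22^{-\lambda}\le\mathbb ET_J+H\rho.
$$

Combining the three steps and using $J\le\lambda$, we find $\mathbb EX\le(\kappa+4J\kappa+1)H\rho\le200\lambda^3H\rho$. ∎

*Proof of Theorem 7.* Let $L'=\ln(4SA/\delta)$. Let $C_{s,a}$ count the episodes of Step 1 with $a_0=a$ and $s_1=s$. By both parts of Lemma A.1, with probability at least $1-\delta/2$, all $s$ and $a$ satisfy
$$
n_0P(s\mid s_0,a)\le2C_{s,a}+2L'\le2C_{s,b_s}+2L'\le4n_0P(s\mid s_0,b_s)+4L'.
$$
Hence $P(s\mid s_0,a)\le4P(s\mid s_0,b_s)+p/(2S)$.

Suppose that the event of Lemma 5 also holds. Take any $r\in\mathcal R$ and put $g=V_1^*-V_1^{\hat\pi}\in[0,H]$. For every action $a$,
$$
\mathrm{Reg}_a(\hat\pi;r)=\sum_sP(s\mid s_0,a)g(s)\le4\sum_{b\in\mathcal A_0}\mathrm{Reg}_b(\hat\pi;r)+\frac\epsilon2.
$$
Apply Lemma 6 with $\rho=33\beta/N$ and use $|\mathcal A_0|\le\min\{S,A\}$. The first term is at most $26400\min\{S,A\}\lambda^3H\beta/N\le\epsilon/2$. So $\hat\pi$ is good, and Lemma 3 gives correctness.

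The algorithm uses $An_0+N$ episodes. Since $\beta$ and $\lambda$ are logarithmic in $N$, this is $\tilde O(S^2A\min\{S,A\}/p)$. Multiplying by $H$ completes the proof. ∎

### A.5 Lower Bounds

Assume the parameter range of Theorem 8. Consider a correct algorithm, and pad its run to exactly $N$ episodes. By Lemma 3, its possibly stochastic output $\hat\pi$ is good with probability at least $1-\delta$.

Below, $\top$ is an absorbing state with reward $R$, and $\bot$ is an absorbing state with reward 0. Unspecified rewards are zero, and unspecified transitions lead to $\bot$. Where the expert is unspecified, all actions are equivalent and it plays a fixed one.

**Lemma A.4 (Searching the first actions).** Let $k=\min\{S-3,\lfloor A/2\rfloor\}$. Correctness for stationary transitions requires $N\ge\frac A{40p}\ln\frac k\delta$.

*Proof.* **Construction.** Use the states $s_0,\top,\bot,x_1,\dots,x_k$, and let $q=5p$. Fix an action $a_\star$ that leads from $s_0$ to $\top$. An instance consists of bits $\theta_1,\dots,\theta_k$ and an injective partial map $I$ from $\{1,\dots,k\}$ to $\mathcal A\setminus\{a_\star\}$.

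- At $s_0$, the action $I(i)$ leads to $x_i$ with probability $q$.
- At $x_i$, the bit $\theta_i$ selects which of two fixed actions leads to $\top$.

The expert moves to $\top$ from $s_0$ and from every $x_i$, so the reward is feasible. Let $\mathbb P_I$ be the law of the run when the bits are independent and uniform. Let $E_I$ be the event that every $x_i$ with $i$ in the domain of $I$ is visited.

**Every such state must be found.** On $E_I^c$, take the least index $i$ in the domain of $I$ such that $x_i$ is unvisited. The bit $\theta_i$ is uniform given the history and the output. So, with conditional probability at least $1/2$, $\hat\pi_1(\cdot\mid x_i)$ gives mass at most $1/2$ to the correct action. In that case the regret after $I(i)$ is at least $q(H-2)R/2>\epsilon$. Therefore $\mathbb P_I(E_I^c)\le2\delta$ for every $I$.

**Finding all of them takes long.** Let $I$ be a total map, and let $I'$ be $I$ with $i$ removed from its domain. Write $N_a$ for the number of episodes that start with $a$. The two instances differ only in the transition from $(s_0,I(i))$, so
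$$
\mathbb P_I\big[x_i\text{ is the only unvisited state among }x_1,\dots,x_k\big]=\mathbb E_{I'}\big[\mathbf 1_{E_{I'}}(1-q)^{N_{I(i)}}\big].
$$
Now draw $I$ uniformly from the total injective maps. Given $I'$, the action $I(i)$ is uniform on $A-k\ge A/2$ actions, whose counts sum to at most $N$. By Jensen's inequality, the average of the right side is at least
$$
(1-2\delta)(1-q)^{2N/A}\ge\tfrac12e^{-4qN/A}.
$$
For different $i$, the events on the left are disjoint subsets of $E_I^c$. Hence $2\delta\ge\frac k2e^{-4qN/A}$. Since $k/\delta\ge16$, we conclude that $N\ge\frac A{20p}\ln\frac k{4\delta}\ge\frac A{40p}\ln\frac k\delta$. ∎

The next construction follows the rare-state argument of Rajaraman et al. (2020). To make it stationary, we let cycles of prime length keep track of time, a device familiar from unary automata.

**Lemma A.5 (Collecting the labels).** Let $\sigma=\lfloor S/2\rfloor$ and $u=\lfloor S^{1/3}/2\rfloor$. Correctness requires $N>m\sigma/(384p)$, where

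- $m=\lfloor H/4\rfloor$ for time-dependent transitions, and
- $m=\lfloor\min\{H/4,A/2,2^{u/2}\}\rfloor$ for stationary transitions.

*Proof.* Let $q=96p\le1$. Under every action, the state $s_0$ stays in place with probability $1-1/m$. It moves to each of $x_1,\dots,x_\sigma$ with probability $q/(m\sigma)$, and otherwise to $\bot$. For $1\le h\le m$,
$$
\Pr[s_h=x_i]=\Big(1-\frac1m\Big)^{h-1}\frac q{m\sigma}\ge\frac q{3m\sigma}.
$$
Draw independent uniform bits $\theta_{ij}$ for $1\le i\le\sigma$ and $1\le j\le m$. In each setting, we complete the instance so that its reward is feasible and the following properties hold.

- (P1) For $1\le h\le m$, the bit $\theta_{ih}$ selects one of two known actions as the optimal action at $(x_i,h)$. Every other action there has gap at least $HR/4$.
- (P2) An episode visits $\{x_1,\dots,x_\sigma\}$ at most once. The recommendation and the transition at that visit each depend on at most one bit, whose index the learner knows. No other observation depends on the bits.

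**Time-dependent transitions.** At $(x_i,h)$ with $1\le h\le m$, the bit $\theta_{ih}$ selects which of two fixed actions leads to $\top$, and the expert plays that action. Since $H-h-1\ge H/2$, both properties hold.

**Stationary transitions.** For each of the first $u$ primes $\ell$, add a cycle $\mathbb Z/\ell\mathbb Z$ on which every action moves $z$ to $z+1$. At step $h$, position $z$ has reward $R$ if $z\equiv h\pmod\ell$. The $u$-th prime is at most $2u^2$, so the cycles use at most $2u^3\le S/4$ states. Together with $s_0$, $\bot$, and the $x_i$, this makes at most $S$ states.

Name $2m$ of the actions $(j,b)$, with $1\le j\le m$ and $b\in\{0,1\}$. At $x_i$, the action $(j,\theta_{ij})$ enters a uniformly chosen cycle at position $j+1$. All other actions lead to $\bot$. Let $\phi(d)$ be the fraction of the $u$ primes that divide $d$. Then
$$
Q_h^*\big(x_i,(j,\theta_{ij})\big)=(H-h-1)R\,\phi(h-j).
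$$
The expert plays $(j,\theta_{ij})$ for the least $j$ that maximizes $\phi(h-j)$. It is optimal, and this $j$ does not depend on the bits, so (P2) holds.

We have $\phi(0)=1$. For $0<|d|<m$, at most $\log_2m\le u/2$ primes divide $d$, so $\phi(d)\le1/2$. This gives (P1).

**Counting hidden bits.** At each visit to a state $x_i$, reveal to the learner the at most two bits in (P2). The other bits remain uniform given the history and the output. An episode makes such a visit with probability at most $q$. If $N\le m\sigma/(4q)$, then in expectation at least half of the bits stay hidden.

Let $Y\in[0,1]$ be the probability that $\hat\pi_h(\cdot\mid x_i)$ misses the optimal action, averaged over $1\le i\le\sigma$ and $1\le h\le m$. A hidden bit causes a miss with conditional probability at least $1/2$. So $\mathbb EY\ge1/4$, and consequently $\Pr[Y>1/8]\ge1/7$. By (P1), every first action $a$ has
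$$
\mathrm{Reg}_a(\hat\pi;r)\ge\frac q{3m\sigma}\cdot\frac{HR}4\cdot m\sigma Y=8\epsilon Y.
$$
Thus, for some value of the bits, $\hat\pi$ fails to be good with probability at least $1/7>\delta$. This contradicts correctness, so $N>m\sigma/(4q)$. ∎

*Proof of Theorem 8.* In Lemma A.5, $m\ge H/8$ in the time-dependent case. In the stationary case, $u\ge S^{1/3}/4$ gives $m\ge\frac18\min\{H,A,2^{S^{1/3}/8}\}$. Averaging the bounds of Lemmas A.4 and A.5 shows that
$$
N\ge\frac{c'}p\Big(Sm+A\ln\frac k\delta\Big)
$$
for a universal constant $c'>0$.

It remains to replace $k$ by $S$. If $k=S-3$, then $\ln(S/k)\le\ln2\le\ln(k/\delta)$. Otherwise $k\ge A/3$, and $A\ln(S/k)\le AS/k\le3S$. In both cases,
$$
A\ln(S/\delta)\le2A\ln(k/\delta)+3S.
$$
The theorem follows from $m\ge1$ and $n=HN$. ∎
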